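# Sharp Speed Limits and Reaction Times of a Continuous Attractor Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the noise-free continuous attractor network of Fung, Wong and Wu on the line, without truncating its modes. The stimulus is a Gaussian of strength $\alpha$ with the width of the bump, and the network starts from its resting bump. In natural units, the maximum trackable speed for weak stimuli is $\sqrt{3/e}\,\alpha+O(\alpha^2)$. This corrects the known estimate $2\alpha/\sqrt e$, and we also compute the second-order term. For all $\alpha$ we bound the speed limit within a constant factor, and for strong stimuli we show that it grows as an explicit multiple of $\alpha^2$. The reaction time to a long jump $z_0$ has a transition at an explicit strength $\alpha_c$. Up to powers of $z_0$, it is $e^{z_0^2/6}$ below $\alpha_c$ and $e^{z_0^2/16}$ at $\alpha_c$. Above $\alpha_c$ it is $\ln z_0+O(1)$.

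---

A recurrent network with translation-invariant connections can store a continuous variable as the position of a bump of activity [1,2]. In such a continuous attractor neural network (CANN), an input can move the bump. Two basic questions are how fast the input may move before it is lost, and how long the network needs to respond when the input jumps.

Fung, Wong and Wu [3,4] treated both questions in a CANN with Gaussian connections and divisive inhibition. They expanded the state in Hermite modes and linearized for weak stimuli. Their closed formulas come from the lowest truncations of this expansion, and projection on a few modes remains the usual method for this model [5,6].

In this Letter we answer both questions for the nonlinear equation itself, with results at every stimulus strength. The main tool is an exact representation of the state as a positive mixture of bumps. Proofs are in the Appendix.

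The model of [3] is

$$
\tau\partial_tU=-U+\frac{\rho J}{\sqrt{2\pi}\,a}\,
\frac{\int e^{-(x-x')^2/2a^2}U(x',t)^2dx'}{1+k\rho\int U(x',t)^2dx'}
+\alpha U_0e^{-(x-z_0(t))^2/4a^2},\qquad x\in\mathbb R. \tag{1}
$$

Throughout, $\alpha>0$ and $0<k<k_c=\rho J^2/(8\sqrt{2\pi}a)$. Put

$$
\kappa=\sqrt{1-k/k_c},\qquad \mu=\frac{1+\kappa}2,\qquad P_*=\frac{\kappa}{1+\kappa}.
$$

The height of the unforced bump is $U_0=(1+\kappa)J/(4\sqrt\pi ak)$. We measure length, time and $U$ in units of $a$, $\tau$ and $U_0$. Let

$$
\phi_y(x)=e^{-(x-y)^2/4},\qquad
\langle f,h\rangle=\frac1{\sqrt{2\pi}}\int fh,\qquad
Kf(x)=\frac1{\sqrt\pi}\int e^{-(x-y)^2/2}f(y)\,dy,
$$

and write $\phi=\phi_0$ and $\|f\|^2=\langle f,f\rangle$. Then Eq. (1) becomes

$$
\partial_tu=-u+\frac{K(u^2)}{B}+\alpha\phi_{z_0(t)},\qquad B=1-\mu+\mu\|u\|^2. \tag{2}
$$

The right side is smooth and globally Lipschitz on $L^2$, so solutions are unique and global. In these units, the lowest-order predictions of [3,4] for the bump position $z$ and the maximum speed are

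$$
\dot z=\alpha se^{-s^2/8}\quad(s=z_0-z),\qquad g_{\max}=2\alpha/\sqrt e. \tag{3}
$$

We start from two Gaussian identities:

$$
\langle\phi_y,\phi_{y'}\rangle=e^{-(y-y')^2/8},\qquad
K(\phi_y\phi_{y'})=e^{-(y-y')^2/8}\phi_{(y+y')/2}. \tag{4}
$$

For measures $m,n$, let $Q(m,n)$ be the image of $e^{-(y-y')^2/8}m(dy)n(dy')$ under the midpoint map. Then $u=\phi*m$ solves Eq. (2) whenever

$$
\dot m=-m+Q(m,m)/B+\alpha\delta_{z_0(t)}. \tag{5}
$$

This is an ordinary differential equation in the total variation norm, and it preserves positivity. The total mass $|m|$ obeys

$$
\frac d{dt}|m|=-|m|+\|u\|^2/B+\alpha, \tag{6}
$$

and so stays bounded. The function that replaces the force law in Eq. (3) is

$$
g(s)=se^{-s^2/6},\qquad\text{which satisfies}\qquad 2e^{-s^2/8}g(s/2)=g(s). \tag{7}
$$

We now take the three kinds of stimulus considered in [3] in turn.

*1) Capture by a fixed stimulus:* When $z_0$ is constant, $A\phi_{z_0}$ is stationary exactly if

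$$
A=\frac{A^2}{1-\mu+\mu A^2}+\alpha. \tag{8}
$$

**Theorem 1.** *Let $\alpha>0$ and let $z_0$ be constant. Every solution of Eq. (2) with $0\le u(0)\in L^2$ converges in $L^2$ to $A\phi_{z_0}$ for some root $A$ of Eq. (8).*

The right side of Eq. (8) has slope at most $1-\kappa$ on $[1,\infty)$. So there is exactly one root $A_\alpha>1$, and $A_\alpha\le1+\alpha/\kappa$. In the next two problems the network starts from the resting bump $u(0)=A_\alpha\phi$. As in [3], position is read from the centre of mass, and the lag is

$$
D(t)=z_0(t)-\frac{\int xu\,dx}{\int u\,dx}.
$$

*2) Following a stimulus at constant speed:* Let $z_0(t)=vt$ with $v\ge0$. Call $v$ *tracked* if $D$ stays bounded. Let $v_-$ be the infimum of the untracked speeds and $v_+$ the supremum of the tracked ones.

**Theorem 2.** *There are $C,\alpha_0>0$, depending only on $\kappa$, with the following properties.*

*(a) Put $\Gamma=\sqrt{2\pi}\,(1+1/\kappa)^2$. For every $\alpha>0$,*

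$$
\max\{\alpha/C,\ \Gamma\alpha^2-\sqrt{2\pi}\}\le v_-\le v_+\le\Gamma\alpha^2+C\alpha. \tag{9}
$$

*(b) For $\alpha\le\alpha_0$, the tracked speeds form an interval $[0,v_c]$. For each of them $u(\cdot+vt,t)$ converges in $L^2$. As $\alpha\to0$,*

$$
v_c=\sqrt{\frac3e}\,\alpha+\frac{\sqrt3}{e}\Big[c_1-\Big(1+\frac1\kappa\Big)c_2\Big]\alpha^2+O(\alpha^3), \tag{10}
$$

$$
c_1=4-\sum_{n\ge2}\frac{n-1}{n!\,(2^{n-1}-1)}\approx3.369,\qquad
c_2=1-\sum_{j\ge1}\frac1{j!\,2^j(4^j-2)}\approx0.741.
$$

In physical units the weak-stimulus limit is $\sqrt3\,\alpha a/(\tau\sqrt e)$. Eq. (3) is too large by the factor $2/\sqrt3$ even as $\alpha\to0$. The reason is that the linearized operator is not symmetric, so the odd distortions affect the position already at order $\alpha$.

The quadratic law has a different origin. A fast, strong stimulus leaves a trail of activity, and the inhibition from that trail extinguishes any bump left behind. In this regime the tracked state need not look like a bump.

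*3) Responding to a jump:* Let the stimulus sit at $z_0>0$ for $t\ge0$. Fix $\theta>0$, and let the reaction time $T$ be the first time at which $D\le\theta$.

If the old and new bumps did not overlap, their heights would solve

$$
\dot M=-M+\frac{M^2}{\bar B},\qquad \dot P=-P+\frac{P^2}{\bar B}+\alpha,\qquad \bar B=1-\mu+\mu(M^2+P^2). \tag{11}
$$

To describe its equilibria, define for $0\le P\le P_*$

$$
\mathcal M(P)=\frac1{1+\kappa}+\sqrt{P_*^2-P^2},\qquad
\mathcal A(P)=P-\frac{P^2}{\mathcal M(P)},\qquad \alpha_c=\max\mathcal A. \tag{12}
$$

For $\alpha\le\alpha_c$, let $P_e$ be the least root of $\mathcal A(P)=\alpha$, and put $M_e=\mathcal M(P_e)$ and $c=P_e/M_e$.

**Theorem 3.** *(a) For fixed $z_0>\theta$,*

$$
\lim_{\alpha\to0}\alpha T=\int_\theta^{z_0}e^{s^2/6}\,\frac{ds}s. \tag{13}
$$

*(b) For fixed $\alpha>0$, as $z_0\to\infty$,*

$$
T=\begin{cases}
(1+o(1))\,\dfrac{3}{c\,z_0^2}\,e^{z_0^2/6}, & \alpha<\alpha_c,\\[2mm]
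\exp\big[z_0^2/16+O(\ln z_0)\big], & \alpha=\alpha_c,\\[1mm]
\ln z_0+O(1), & \alpha>\alpha_c.
\end{cases} \tag{14}
$$

Below $\alpha_c$ the old bump survives and slides to the stimulus. Above $\alpha_c$ it dies where it stands. As $k/k_c\to0$, the threshold tends to $(\sqrt2-1)/2$. Eq. (13) recovers the logarithmic law of [3] for short jumps. For long jumps, Eq. (3) would give the exponent $z_0^2/8$, which is correct in none of the three regimes.

In summary, the speed limit crosses over from linear to quadratic growth in the stimulus strength, with exact constants at both ends. The reaction time to a long jump changes abruptly at $\alpha_c$.

Several earlier works are close to ours. The model, its bumps, their linear spectrum and the tracking questions are from [3,4], building on [5]. The higher truncations in [3,4] agree well with the simulations there, and our corrections concern the closed formulas. Projection on the adjoint null vector is a standard way to find a leading drift law [7,8]. Stimulus-locked waves in other neural fields were constructed in [7,9].

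Zhong *et al.* [10] derived a speed limit in a different network by a collective-coordinate approximation. They also found a strength above which the bump jumps, which is the closest precedent for $\alpha_c$. Sliding and jumping bumps are discussed in [11] as well. Variance contraction is a familiar tool for kinetic midpoint models [12], and the cone argument below is borrowed from invariant manifold theory.

We close with the scope of the results. Theorems 2 and 3 hold unchanged for the isotropic model in any dimension, with $\kappa$ defined by the corresponding $k_c$. Indeed, the solution is then $u(x_1,t)\prod_{j\ge2}\phi(x_j)$. The proofs use the Gaussian shapes and the quadratic firing rate, and they do not cover noise. We have not proved that $v_-=v_+$ for $\alpha>\alpha_0$.

## Appendix: Proofs

The letters $C$ and $\gamma$ denote positive constants that may change from line to line.

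### A. Proof of Theorem 1

Take $z_0=0$. For $1\le\sigma\le2$ let $\phi_{y,\sigma}=\sqrt{2/\sigma}\,e^{-(x-y)^2/2\sigma}$. Eq. (4) extends to

$$
K(\phi_{y,\sigma}\phi_{y',\sigma'})=\frac{2e^{-(y-y')^2/2(\sigma+\sigma')}}{\sqrt{\sigma+\sigma'}}\phi_{y'',\sigma''},\qquad
y''=\frac{\sigma'y+\sigma y'}{\sigma+\sigma'},\quad
\sigma''=1+\frac{\sigma\sigma'}{\sigma+\sigma'}.
$$

This extends $Q$ to measures on $\mathbb R\times[1,2]$. The prefactor is at most $\sqrt2e^{-(y-y')^2/8}$, and $y''$ is a convex combination of $y,y'$ with weights in $[1/3,2/3]$.

Write $u=e^{-t}u(0)+w$. Then $w=\int\phi_{y,\sigma}\,dn_t$, where $n_0=0$ and $n_t\ge0$ solves the extended Eq. (5) with two sources. One is $\alpha\delta_{(0,2)}$. The other lies on $\sigma=1$ and has density $(u^2-w^2)/(\sqrt{2\pi}B)\ge0$ and mass $O(e^{-t})$. The mass $|n_t|$ obeys Eq. (6), so it is bounded.

*No mass escapes.* Let $\chi(r)=\min(r_+,q)^q$. For $R\ge0$ put

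$$
N(R,t)=n_t\{y>R\},\qquad W(R,t)=\int\chi(y-R)\,dn_t.
$$

A pair with $y'\le R<y=R+r$ contributes to $\int\chi(y-R)\,dQ(n,n)$ at most

$$
\sqrt2e^{-r^2/8}\chi(2r/3)\le\sqrt2\max\{(2/3)^q,e^{-q^2/8}\}\,\chi(r).
$$

A pair with $R<y'\le y$ contributes at most $\sqrt2\chi(y-R)$. Fixing $q$ large, we get, uniformly in $R$,

$$
\partial_tN\le CN+Ce^{-t},\qquad \partial_tW\le-\tfrac34W+CNW+Ce^{-t}.
$$

Given a small $\eta$, choose $t_0,R_0$ with $N(R_0,t_0)+e^{-t_0}\le\eta$. Set $t_j=t_0+j$ and $R_{j+1}=R_j+e^{-j/2q}$. Let $W_0=W(R_0,t_0)$ and $W_{j+1}=W(R_j,t_{j+1})$.

As long as the numbers $N(R_j,t_j)$ are small, $W_{j+1}\le e^{-1/2}W_j+C\eta e^{-j}$, and hence $W_{j+1}\le C\eta e^{-j/2}$. In turn,

$$
N(R_{j+1},t_{j+1})\le e^{j/2}W_{j+1}\le C\eta.
$$

For small $\eta$ the induction closes. Since $R_\infty=\lim R_j$ is finite, $W(R_\infty,t)\to0$ and $N(R_\infty+1,t)\to0$. The same argument applies on the left.

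Thus the set $\Omega$ of weak limit points of $n_t$ is nonempty and compact, and its members are supported in a common compact set. The operator $Q$ is weakly continuous and $n_t$ is Lipschitz in time. By the Arzelà–Ascoli theorem, each member of $\Omega$ lies on an orbit $(m_t)_{t\in\mathbb R}$ in $\Omega$ with

$$
m_t=\int_{-\infty}^te^{-(t-t')}\big[Q(m_{t'},m_{t'})/B(t')+\alpha\delta_{(0,2)}\big]dt'. \tag{15}
$$

If $\sigma_*$ is the infimum of $\sigma$ over all the supports, Eq. (15) gives $\sigma_*\ge1+\sigma_*/2$. Hence $\sigma=2$ throughout, and these orbits solve Eq. (5).

*The edge carries an atom.* Let $b$ be the supremum of $y$ over all the supports, and suppose $b>0$. For $\lambda>0$ put

$$
\Lambda(\lambda)=\max_{m\in\Omega}\int e^{\lambda(y-b)}dm.
$$

Eq. (15) gives $\Lambda(\lambda)\ge\alpha e^{-\lambda b}$ and

$$
\Lambda(2\lambda)\le\frac{\Lambda(\lambda)^2}{1-\mu}+\alpha e^{-2\lambda b}\le C\Lambda(\lambda)^2.
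$$

By the definition of $b$, $\lambda^{-1}\ln\Lambda(\lambda)\to0$ as $\lambda\to\infty$. Iterating the last inequality therefore forces $C\Lambda(\lambda)\ge1$ for every $\lambda$. The sets $\{m\in\Omega:\int e^{\lambda(y-b)}dm\ge1/C\}$ are nonempty, compact and nested. A common member has an atom at $b$.

*The atom is impossible.* On an orbit through that member, let $A(t)=m_t\{b\}$ and $Y(t)=\int g(b-y)\,dm_t\ge0$. Only the pair $(b,b)$ has midpoint $b$, so $\dot A=(A/B-1)A$. Thus $0<A\le C$ for all $t$. Keeping only the pairs that involve the atom, and using Eq. (7), we get

$$
\dot Y\ge(A/B-1)Y+\alpha g(b).
$$

So $\frac d{dt}(Y/A)\ge\alpha g(b)/C>0$ on all of $\mathbb R$. This is impossible for a nonnegative function.

By symmetry, $\Omega$ consists of multiples of $\delta_0$. Eq. (6) becomes $\frac d{dt}|n_t|=f(|n_t|)+o(1)$, where the zeros of $f$ are the finitely many roots of Eq. (8). A level at which $f\ne0$ can eventually be crossed in only one direction. So $|n_t|$ converges, necessarily to a root. This proves Theorem 1. ∎

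### B. Lag and moment identities

From now on $m_0=A_\alpha\delta_0$. Then $m_t$ is supported in $[0,z_0(t)]$, and $\alpha\le|m_t|\le\alpha+2$. The quantity $\ell=\int(z_0-y)\,dm=|m|D$ satisfies

$$
\dot\ell=\dot z_0|m|-\ell+\frac1B\int(z_0-y)\langle\phi_y,u\rangle\,dm(y). \tag{16}
$$

This gives a *tracking criterion*. Suppose that $\langle\phi_y,u\rangle\le(1-\gamma)B$ for all large $t$ and all $y\le vt-R$, with $R$ fixed. Then $\dot\ell\le C-\gamma\ell$, so $v$ is tracked.

Next, let $n$ be a positive compactly supported measure satisfying

$$
\dot n=-n+Q(n,n)/B+Mf,\qquad M=|n|,\quad f\ge0. \tag{17}
$$

Let $\nu=n/M$ have mean $z$ and variance $V$. Put $r=y-z$, $\beta=M/B$ and $\omega=|Q(\nu,\nu)|\in[1-V/4,1]$. Then

$$
\dot M=M(\beta\omega-1+|f|),\qquad
\dot\nu=\beta[Q(\nu,\nu)-\omega\nu]+f-|f|\nu. \tag{18}
$$

Since $\int r\,d\nu=0$ and $e^{-r^2/8}$ is 1-Lipschitz, we have $|\int re^{-(r-r')^2/8}d\nu(r)|\le V$ for every $r'$. Also $\int r^2dQ(\nu,\nu)\le V/2$. Therefore, when $V\le1$,

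$$
\Big|\dot z-\int r\,df\Big|\le\beta V,\qquad
\dot V\le-\frac{\beta V}4+\int r^2df. \tag{19}
$$

We also use Taylor's formula once and twice, for a function $\chi$ and a symmetric kernel $\Theta$:

$$
\begin{aligned}
\int\chi\,d\nu&=\chi(0)+O(V\sup|\chi''|),\\
\iint\Theta\,d\nu\,d\nu&=2\int\Theta(r,0)\,d\nu-\Theta(0,0)+O(V^2\sup|\partial_r^2\partial_{r'}^2\Theta|).
\end{aligned} \tag{20}
$$

### C. Weak stimuli: Theorems 2(b) and 3(a)

Here $\alpha$ is small, and constants depend only on $\kappa$.

*Linear theory.* The linearization of the unforced equation at $\phi$ is $L=F-1$, where

$$
Fh=F_0h-(1+\kappa)\langle\phi,h\rangle\phi,\qquad F_0h=2K(\phi h).
$$

Expand the entire $L^2$-valued function $\Phi_y=e^{y^2/6}\phi_y=\sum_ny^ne_n$. Eq. (4) gives $F_0\Phi_y=2\Phi_{y/2}$, so $F_0e_n=2^{1-n}e_n$. Each $e_n$ is $\phi$ times a polynomial of degree $n$. Hence the compact operator $F$ is triangular in the Hermite basis, with diagonal $1-\kappa,1,\frac12,\frac14,\dots$, as found in [3]. These are its nonzero eigenvalues, counted with algebraic multiplicity.

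The null vector of $L$ is $e_1=-\phi'$, and that of $L^*$ is a multiple $\psi$ of $x\phi^2$. A Gaussian integral shows that we may normalize $\langle\psi,\phi_s\rangle=g(s)$. The projection $\Pi h=h+\langle\psi,h\rangle\phi'$ onto $X=\psi^\perp$ then satisfies $\|e^{tL}\Pi\|\le Ce^{-\gamma t}$. Define

$$
(f,h)_*=\int_0^\infty\langle e^{tL}\Pi f,e^{tL}\Pi h\rangle\,dt.
$$

This gives an equivalent norm $|\cdot|_*$ on $X$. For $h\in X\cap H^1$,

$$
(h,Lh)_*=-\tfrac12\|h\|^2,\qquad(h,\phi')_*=0,\qquad|(h,h')_*|\le C\|h\|^2. \tag{21}
$$

For the last bound, write $e^{tL}\Pi=e^{-t}+S_t$, where

$$
S_t=e^{-t}(\Pi-1)+F\int_0^te^{-(t-t')}e^{t'L}\Pi\,dt'.
$$

Both $F$ and $F^*$ map $L^2$ to $H^1$, and $F$ commutes with the integral. So $S_t$ and $S_t^*$ map $L^2$ to $H^1$ with exponentially decaying norms. Now integrate by parts and use $\langle h,h'\rangle=0$.

*Modulation.* By the implicit function theorem, we can write $u(x)=(\phi+h)(x-z)$ with $h\in X$ while $h$ is small. Put $s=z_0-z$. Let $\mathcal R(h)$ be the Taylor remainder of $K(u^2)/B$ at $\phi$. It is smooth from $L^2$ to $H^1$ and vanishes to second order. Then

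$$
\begin{aligned}
\dot z&=Z(s,h):=\frac{\alpha g(s)+\langle\psi,\mathcal R(h)\rangle}{1+\langle\psi',h\rangle},\\
\dot h&=G(s,h):=Lh+\mathcal R(h)+\alpha\phi_s+Z(s,h)(\phi'+h').
\end{aligned} \tag{22}
$$

Initially $h=(A_\alpha-1)\phi=O(\alpha)$. Eq. (21) gives $\frac d{dt}|h|_*\le-\gamma|h|_*+C\alpha$ while $h$ is small, so $\|h\|\le C\alpha$ for all time. Differentiating in $x$ gives $\frac d{dt}\|h'\|\le-\|h'\|+C\alpha$. Hence

$$
\|h\|_{H^1}\le C\alpha,\qquad \dot z=\alpha g(s)+O(\alpha^2). \tag{23}
$$

For a fixed jump, $s(t/\alpha)$ therefore converges locally uniformly to the solution of $\dot s=-g(s)$, $s(0)=z_0$. The tails of $u$ outside $[0,z_0]$ are uniformly Gaussian, so $D=s+o(1)$. This proves Theorem 3(a).

Now let $z_0=vt$ with $v>0$. If $s$ is bounded, Eq. (23) and the tracking criterion show that $v$ is tracked. If $s\to\infty$, then $\langle\phi_z,u\rangle\ge1/2$ places a fixed amount of the mass of $m$ within a fixed distance of $z$, so $\ell\to\infty$.

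*The separation increases.* Take two states $(s,h)$ with $h\in X$ and $\|h\|_{H^1}\le C\alpha$, and let $\Delta$ denote differences. Eqs. (21) and (22) give

$$
|\Delta Z|\le C\alpha(|\Delta s|+|\Delta h|_*),\qquad
(\Delta h,\Delta G)_*\le-\gamma|\Delta h|_*^2+C\alpha|\Delta s||\Delta h|_*. \tag{24}
$$

The solution is smooth in time with values in every Sobolev space. Applying Eq. (24) at nearby times gives

$$
|\ddot s|\le C\alpha(|\dot s|+|\dot h|_*),\qquad
\tfrac d{dt}|\dot h|_*\le-\gamma|\dot h|_*+C\alpha|\dot s|.
$$

At $t=0$ we have $\dot h=0$ and $\dot s=v$. For small $\alpha$ these inequalities preserve the cone $|\dot h|_*\le(2C/\gamma)\alpha\dot s$. Inside it $\ddot s\ge-C\alpha\dot s$, so $\dot s>0$ for all time.

Thus $h=H(s)$ along the orbit, with $|dH/ds|_*\le C\alpha$. Either $s\to\infty$, or both $s$ and $h$ converge.

*There is a single threshold.* Suppose $v_1$ is untracked. Its function $H$ is defined on $[0,\infty)$ and satisfies

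$$
v_1-Z(s,H)>0,\qquad(v_1-Z(s,H))\frac{dH}{ds}=G(s,H).
$$

For the solution with speed $v_2>v_1$, put $d=h-H(s)$. Then $d(0)=0$ and

$$
\dot d=G(s,h)-G(s,H)-\big[v_2-v_1-Z(s,h)+Z(s,H)\big]\frac{dH}{ds}.
$$

By Eq. (24), $|d|_*\le C\alpha(v_2-v_1)$. Therefore $\dot s\ge(1-C\alpha^2)(v_2-v_1)$, and $v_2$ is untracked too.

The untracked set is also open. Since $g(\sqrt3)=\sqrt{3/e}>1$, untracked speeds exceed $\alpha$. Since $g<0.7$ on $[3,\infty)$, a speed above $\alpha$ is untracked exactly when $s>3$ at some finite time. This is an open condition. The tracked speeds therefore form an interval $[0,v_c]$, with $\alpha\le v_c<2\alpha$ by Eq. (23).

*Second order.* For $v\le2\alpha$ the cone bound gives $\|\dot h\|=O(\alpha^2)$. Eq. (22) then gives $h=\alpha h_1+O(\alpha^2)$ in $L^2$, where $h_1\in X$ solves $-Lh_1=\Pi\phi_s$. Explicitly,

$$
h_1=h_0-\Big(1+\frac1\kappa\Big)\langle\phi,h_0\rangle\phi,\qquad
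h_0=e^{-s^2/6}\sum_{n\ne1}\frac{s^ne_n}{1-2^{1-n}}.
$$

Multiply Eq. (2) by $\partial_x(u^2)$ and integrate. The decay and recurrent terms vanish. With $w=\phi+h$, we have $\int\dot h\,(w^2)'=O(\alpha^3)$ because $\dot h\in X$. Hence

$$
\dot z=\alpha\,\frac{\int\phi_s'\,w^2}{2\int w\,w'^2}+O(\alpha^3).
$$

At $w=\phi$ the quotient equals $g(s)$. Its derivative there is a bounded functional on $L^2$, and its Taylor remainder is $O(\|h\|_{H^1}^2)$. So $\dot z=\alpha g(s)+\alpha^2g_2(s)+O(\alpha^3)$ uniformly in $s$, where $g_2$ is bounded and Lipschitz.

We evaluate $g_2$ with the Gaussian integrals

$$
\int\phi\,\phi_s\Phi_y=e^{(sy-s^2)/6}\int\phi^3,\qquad
\int\phi^2\Big(2-\frac{3x^2}2\Big)\Phi_y=\Big(1-\frac{y^2}6\Big)\int\phi^3.
$$

The second is the variation of the denominator, whose value at $\phi$ is $\frac13\int\phi^3$. At $s=\sqrt3$, the logarithmic derivative of the quotient in the direction $\Phi_{\lambda s}$ is therefore

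$$
(2-\lambda)e^{\lambda/2}-3+\tfrac32\lambda^2.
$$

Also $\langle\phi,\Phi_{\lambda s}\rangle=e^{\lambda^2/8}$. To pass from $\Phi_{\lambda s}$ to $e^{1/2}h_0$, drop the linear term and replace $\lambda^n$ by $(1-2^{1-n})^{-1}$. The two expressions become $c_1$ and $-c_2$. The logarithmic derivative in the direction $\phi$ is $-1$. Thus

$$
g_2(\sqrt3)=\frac{\sqrt3}e\Big[c_1-\Big(1+\frac1\kappa\Big)c_2\Big].
$$

Finally, $\dot s=v-\dot z$ gives $v_c=\max_{s\ge0}(\alpha g+\alpha^2g_2)+O(\alpha^3)$. The maximum of $g$ at $\sqrt3$ is unique and nondegenerate, so Eq. (10) follows. ∎

### D. All strengths: Theorem 2(a)

We use the identities $4\mu(1-\mu+\mu P_*^2)=1$ and $\Gamma=\sqrt{2\pi}/P_*^2$.

*The quadratic lower bound.* The trail of the stimulus is $p=\alpha\int_0^te^{-(t-t')}\phi_{vt'}\,dt'$. By Eq. (4), $\|p\|^2$ increases to $\alpha^2I$, where

$$
I=\int_0^\infty e^{-r-v^2r^2/8}dr,\qquad
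\frac1{1+v/\sqrt{2\pi}}\le I\le\frac{\sqrt{2\pi}}v. \tag{25}
$$

For the lower bound, integration by parts gives $1=I(1+v^2\bar r/4)$, where $\bar r$ is the mean of the normalized integrand. Removing the decreasing factor $e^{-r}$ raises that mean to $4/(v\sqrt{2\pi})$.

If $v<\Gamma\alpha^2-\sqrt{2\pi}$, then $\alpha^2I>P_*^2$. Since $w=u-p\ge0$, for large $t$ we have

$$
B\ge1-\mu+\mu\|p\|^2+\mu\|w\|^2\ge2\sqrt{\mu(1-\mu+\mu\|p\|^2)}\,\|w\|\ge(1+\gamma)\|w\|.
$$

Now $\langle\phi_y,u\rangle\le\|w\|+\langle\phi_y,p\rangle$, and the last term tends to zero uniformly as $vt-y\to\infty$. The tracking criterion applies.

*The linear lower bound.* Part C covers $\alpha\le\alpha_0$, and the preceding bound covers $\alpha\ge1$. For $\alpha\in[\alpha_0,1]$, use Eq. (17) with $n=m$ and $f=(\alpha/M)\delta_{vt}$.

While $M\ge1$, $V\le1$ and $D\le\delta$, Eq. (19) gives

$$
V\le C\delta^2,\qquad\dot D\le v+C\delta^2-D/C.
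$$

At $M=1$ we have $B\le1$, so $\dot M\ge\alpha-V/4$. Choose $\delta$ small, and then $v$ small compared with $\delta$. The three conditions then persist for all time, uniformly in $\alpha\in[\alpha_0,1]$.

*The upper bound.* By Part C we may assume $\alpha\ge\alpha_0$. Let $v\ge\Gamma\alpha^2+C_1\alpha$ with $C_1$ large, and put $\varepsilon=\alpha/v\le1/C_1$. The constants $C$ below depend only on $\kappa$. We have

$$
\|p\|_\infty\le2\sqrt\pi\,\varepsilon,\qquad\|p\|^2\le P_*^2(1-C_1\varepsilon).
$$

Let $m^\circ$ solve Eq. (5) with zero initial data and with the function $B(t)$ of the true solution. Monotone Picard iteration gives $0\le m^\circ\le m$. The function $u^\circ=\phi*m^\circ$ satisfies

$$
u^\circ=p+\int_0^te^{-(t-t')}K\big((u^\circ)^2\big)B^{-1}dt'.
$$

Since $K$ is bounded on $L^\infty$ and on $L^2$, a continuity argument gives

$$
\|u^\circ\|_\infty\le C\varepsilon,\qquad
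\|u^\circ\|^2\le(1+C\varepsilon)P_*^2(1-C_1\varepsilon).
$$

In particular, $m^\circ$ gives mass at most $C\varepsilon$ to every unit interval.

The remainder $n=m-m^\circ$ satisfies Eq. (17) with $f=2Q(\nu,m^\circ)/B$. Hence $\int(1+r^2)\,df\le C\varepsilon(1+V)/B$. Put $M_0=1/(2\mu)$. While $M\ge M_0$ and $V\le1$, Eq. (19) gives $B\dot V\le-V/8+C\varepsilon$, so $V\le C\varepsilon$. At $M=M_0$,

$$
B\le1-\mu+\mu\big(M_0^2+C\varepsilon+\|u^\circ\|^2\big)\le M_0-(\mu P_*^2C_1-C)\varepsilon<M_0\omega
$$

if $C_1$ is large. Thus $\dot M>0$ there. Since $M(0)>M_0$, both conditions persist.

Finally, $B\ge1-\mu+\frac34\mu M^2$ bounds $\beta$. So $|\dot z|\le C\varepsilon\le v/2$ for large $C_1$, and $\ell\ge M(vt-z)\to\infty$. This proves Eq. (9). ∎

### E. Long jumps: Theorem 3(b)

Constants may now depend on $\kappa$, $\alpha$ and $\theta$, but not on $z_0$.

*The planar system.* Let $(\bar M,\bar P)$ solve Eq. (11) from $(A_\alpha,0)$. The off-diagonal entries of the Jacobian are nonpositive. Hence the flow preserves the order "larger $M$, smaller $P$", and the initial signs $\dot{\bar M}<0<\dot{\bar P}$ persist. The orbit is bounded, so it converges to an equilibrium.

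An equilibrium with $M>0$ has $\bar B=M$. It thus lies on the circle $(M-1/2\mu)^2+P^2=P_*^2$ and has $\alpha=P-P^2/M\le\mathcal A(P)$. For $\alpha>\alpha_c$ there is none, so $\bar M\to0$ and then $\bar M\asymp e^{-t}$. For $\alpha\le\alpha_c$, comparison with $E=(M_e,P_e)$ shows that the limit is $E$.

Differentiation gives

$$
\mathcal A''=-\frac2{\mathcal M}\Big(1-\frac{P\mathcal M'}{\mathcal M}\Big)^2+\frac{P^2\mathcal M''}{\mathcal M^2}<0,\qquad
\mathcal A'(P_e)=1-2c+c^2\mathcal M'(P_e).
$$

The maximum of $\mathcal A$ is interior. Thus $\mathcal A'(P_e)\ge0$, with equality only at $\alpha_c$, and $c<1/2$. The Jacobian at $E$ is

$$
\begin{pmatrix}1-2\mu M_e&-2\mu P_e\\-2\mu M_ec^2&2c-1-2\mu P_ec^2\end{pmatrix}. \tag{26}
$$

Its trace is negative and its determinant is $(2\mu M_e-1)\mathcal A'(P_e)$. So $E$ is linearly stable for $\alpha<\alpha_c$.

The measure $\bar M\delta_0+\bar P\delta_{z_0}$ solves Eq. (5) up to an error $O(e^{-z_0^2/8})$. By Gronwall's inequality,

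$$
\|m_t-\bar M\delta_0-\bar P\delta_{z_0}\|_{TV}\le Ce^{Ct-z_0^2/8}. \tag{27}
$$

*The case $\alpha>\alpha_c$.* Eq. (27) gives $D=z_0\bar M/(\bar M+\bar P)+o(1)$ for $t\le2\ln z_0$. Since $\bar M\asymp e^{-t}$, we get $T=\ln z_0+O(1)$.

*Concentration of the old bump.* Let $\alpha\le\alpha_c$. Write $m=n+P\delta_{z_0}$ with $P=m\{z_0\}$. Since $z_0$ is an endpoint of the support, $\dot P=-P+P^2/B+\alpha$ exactly. The measure $n$ satisfies Eq. (17) with $f=(2P/B)Q(\nu,\delta_{z_0})$. With $z$ the mean of $\nu$, put

$$
s=z_0-z,\qquad\epsilon=s^2e^{-s^2/8}.
$$

Fix a small neighbourhood $\mathcal N$ of $E$ on which $P/M\le\bar c<1/2$, and a time $t_1$ at which the planar orbit is in its interior. By Eq. (27), at time $t_1$ we have $(M,P)\in\mathcal N$, $V\le C\epsilon$ and $z=o(1/z_0)$. We claim that, for a large constant $S$,

$$
V\le C\epsilon,\qquad|\dot z|\le Cs\epsilon \tag{28}
$$

from time $t_1$ on, as long as $(M,P)\in\mathcal N$ and $s\ge S$.

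Eq. (20) and the bound preceding Eq. (19) give

$$
\int r^2dQ(\nu,\nu)=\frac12\iint(r^2+rr')e^{-(r-r')^2/8}d\nu\,d\nu
\le\frac12\int r^2e^{-r^2/8}d\nu+CV^{3/2}.
$$

Moreover, for large $s$ and all real $r$,

$$
\frac{r^2}2e^{-r^2/8}+2\bar c\Big(\frac{r+s}2\Big)^2e^{-(r-s)^2/8}\le(1-\gamma)r^2+C\epsilon. \tag{29}
$$

To check this, choose $\delta>0$ with $2\bar c(1+\delta)^2<1$ and consider three ranges.

- If $|r|\le1/s$, the second term is $O(\epsilon)$.
- If $r\ge s/(1+2\delta)$, the second term is at most $2\bar c(1+\delta)^2r^2$, and the first is $o(1)\,r^2$.
- Otherwise $|r+s|\le(1+s^2)|r|$ and $s-r\ge2\delta s/(1+2\delta)$, so the second term is $o(1)\,r^2$.

Eqs. (18) and (29) now give $\dot V\le-\gamma V+C\epsilon$ while $V$ is small. Eqs. (19) and (20) give $|\dot z|\le Cs(V+e^{-s^2/8})$. While $V\le C_1\epsilon$, it follows that $|\dot\epsilon|\le\gamma\epsilon/2$ if $S$ is large. Choosing first $C_1$ and then $S$ large proves Eq. (28).

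By Eqs. (20) and (28), $(M,P)$ solves Eq. (11) up to an error $O(\epsilon)$, and $B=\bar B+O(\epsilon)$.

*The drift.* Apply Eq. (20) to

$$
\Theta(r,r')=e^{-(r-r')^2/8}g\Big(\frac{r+r'}2\Big)=\frac{r+r'}2\,e^{-(r^2-rr'+r'^2)/6}.
$$

Here $2\Theta(r,0)=g(r)$ and $\Theta(r,s)=\frac{r+s}2e^{-s^2/8-(r-s/2)^2/6}$. Hence

$$
\int g(r)\,dQ(\nu,\nu)=\int g(r)\,d\nu+O(\epsilon^2),\qquad
\int g(r)\,df=\frac PB\,g(s)+O(s\epsilon^2).
$$

The quantities $\int g\,d\nu$, $1-\int g'\,d\nu$, $1-\omega$ and $|f|$ are all $O(\epsilon)$. The corrected separation $\hat s=s-\int g(r)\,d\nu$ therefore satisfies

$$
\frac{d\hat s}{dt}=-\dot z\Big(1-\int g'\,d\nu\Big)-\int g\,d\dot\nu=-\frac PB\,g(s)+O(s\epsilon^2). \tag{30}
$$

*The case $\alpha<\alpha_c$.* Take $\mathcal N$ to be a sublevel set of a quadratic Lyapunov function at $E$. For large $S$, the pair $(M,P)$ cannot leave $\mathcal N$ while $s\ge S$. Since $\epsilon$ varies slowly, $P/B=c+O(e^{-\gamma t}+\epsilon)$. Eq. (30) becomes

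$$
\frac{d\hat s}{dt}=-c\,g(\hat s)\big[1+O(e^{-\gamma t})+O(e^{-\hat s^2/13})\big].
$$

The bracket lies in $[1/2,2]$ when $\mathcal N$ is small and $S$ is large. So $s$ reaches $S$ at a finite time $t_S$. Since $\hat s(t_1)=z_0+o(1/z_0)$, separation of variables gives

$$
t_S\sim\frac1c\int_S^{z_0}\frac{ds}{g(s)}\sim\frac3{cz_0^2}\,e^{z_0^2/6}.
$$

Until then $D=Ms/(M+P)>\theta$, provided $S$ is large. It remains to bound $T-t_S$.

Shift the stimulus to the origin and $t_S$ to time zero. The measures at time zero have bounded mass and second moment. So any sequence $z_0\to\infty$ has a subsequence along which the initial states converge in $L^2$ to a nonnegative state. By Theorem 1, the solution from that state tends to some $A\phi$.

Eq. (16) always gives $\dot\ell\le C\ell$. When $\|u-A\phi\|\le\delta$, it gives more, because

$$
\int(-y)\langle\phi_y,u\rangle\,dm\le\delta\ell+A\int(-y)e^{-y^2/8}dm
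=\delta\ell+4A\langle\phi',u\rangle\le\delta\ell+C\delta.
$$

Thus $\dot\ell\le-\ell/2+C\delta$ for small $\delta$. By continuous dependence, this holds far along the subsequence on an arbitrarily long interval beginning at a fixed time. Taking $\delta$ small compared with $\alpha\theta$, we obtain $D\le\theta$ within a bounded time. Hence $T=t_S+O(1)$.

*The case $\alpha=\alpha_c$.* Now the matrix (26) has one zero and one negative eigenvalue. We use the planar case of Takens' normal form theorem [13]: near such an equilibrium of a smooth vector field, there are coordinates of any prescribed finite smoothness in which

$$
\dot\xi=\Xi(\xi),\qquad\dot\eta=-\gamma(\xi)\eta,\qquad \Xi(0)=\Xi'(0)=0,\quad\gamma(0)>0.
$$

At $E$, the differential $d\xi$ is a left null vector of (26). We normalize it as

$$
d\xi=-2\mu M_e\,dM+\frac{2\mu P_e}{1-2c}\,dP.
$$

The vanishing of the determinant gives $d\xi(-1,-c^2)=1$. The arc $M=\mathcal M(P)$ is tangent to the null direction, and along it the vector field is $(0,\alpha_c-\mathcal A(P))$. Since $\mathcal A''<0$, we get $\Xi''(0)>0$. The planar orbit approaches $E$ with $\xi<0$.

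We need the sign of the perturbation. Put $\tilde M=\int e^{-r^2/6}dn=M+O(\epsilon)$. Repeating the drift computation with $\Theta=e^{-(r^2-rr'+r'^2)/6}$ gives

$$
\frac{d\tilde M}{dt}=-\tilde M+\frac{\tilde M^2}B+O(e^{-s^2/6}).
$$

Also $\|\phi*n\|\ge\langle\phi_z,\phi*n\rangle\ge\tilde M$. By Chebyshev's inequality, most of $\nu$ lies in $|r|\le1/s$, so $\langle\phi*n,\phi_{z_0}\rangle\ge e^{-s^2/8}/C$. Hence

$$
e^{-s^2/8}/C\le B-\bar B(\tilde M,P)\le C\epsilon.
$$

At $E$, increasing $B$ changes the vector field in the direction $(-1,-c^2)$. So, in a small box $|\xi|,|\eta|\le\delta$, the pair $(\tilde M,P)$ obeys

$$
e^{-s^2/8}/C\le\dot\xi-\Xi(\xi)\le C\epsilon,\qquad\dot\eta=-\gamma(\xi)\eta+O(\epsilon).
$$

We take the box inside $\mathcal N$, and $t_1$ so large that the planar orbit has entered it. Over times $O(e^{z_0^2/16})$, Eq. (28) keeps $s=z_0+o(1/z_0)$. Since $\Xi(\xi)\asymp\xi^2$, the orbit leaves through $\xi=\delta$ at a time $t_2$ with

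$$
C^{-1}z_0^{-1}e^{z_0^2/16}\le t_2\le Ce^{z_0^2/16}.
$$

Until then $D>\theta$, and at the exit $\eta=o(1)$.

At the point $(\xi,\eta)=(\delta,0)$, the planar field is nearly parallel to the arc, so $\dot M<0<\dot P$. The planar orbit from this point is therefore monotone. It has $M\to0$, because $E$ is the only equilibrium with $M>0$.

At time $t_2$, the state $u$ is within $o(1)$ of $M\phi+P\phi_{z_0}$ in $L^2$. By Gronwall's inequality in $L^2$, Eq. (6) and the equation for $P$, the true pair $(M,P)$ follows this planar orbit on bounded time intervals. So $M<(1-\mu)/2$ after a bounded further time. From then on,

$$
\dot M\le-M+\frac{M^2}{B}+\frac{2P}{B}\langle\phi*n,\phi_{z_0}\rangle,
$$

and the overlap term must be controlled for a time $O(\ln z_0)$. For this we make the comparison quantitative. At $t_2$, the quantities $\eta$, $V$ and $z$ are all $O(e^{-z_0^2/17})$, and so is the $L^2$ distance from the two-bump state at $(\delta,0)$. The comparison error in $(M,P)$ at time $t_2+t$ is then $O(e^{Ct-z_0^2/17})$, which is $o(1/z_0)$ for $t\le2\ln z_0$.

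The planar $M$ decays as $e^{-t}$, and $D\le z_0M/\alpha$. Hence $T=t_2+O(\ln z_0)$. This completes the proof of Eq. (14). ∎
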